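\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{url}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Perm}{\mathbb P}
\newcommand{\Sig}{\mathbb S}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}

\title{A short proof of the graph test for $k$-cooperativity, $2\le k\le n-2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system is $k$-positive if its flow preserves the set of vectors with
fewer than $k$ sign variations. A nonlinear system is $k$-cooperative if all its
variational systems have this property.

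For dimension $n\ge4$ and $2\le k\le n-2$, Weiss and Margaliot gave a graph test
for deciding whether a sign pattern with a connected influence graph becomes
$k$-positive when the state-variables are permuted and possibly negated. Their
statement of March 2020 fails for two families of patterns, which we identify
exactly. We prove the corrected test using one labeling of the graph and one
explicit formula for the signs. We also prove the underlying sign criterion for
$k$-positivity from the definition, without compound or sign-regular matrices,
so the argument is self-contained.

As an application, we obtain the corresponding test for Lotka-Volterra systems
with a connected interaction graph.
\end{abstract}

\section{Introduction}

In many models from biology and chemistry one knows whether a variable promotes
or inhibits another, but not how strongly. Such information can already constrain
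the dynamics. For example, $\dot x=Ax$ preserves the non-negative orthant if and
only if (iff) the off-diagonal entries of $A$ are non-negative. Weiss and
Margaliot~\cite{kpos} studied the wider class of \emph{$k$-positive} systems,
which preserve the vectors with at most $k-1$ sign variations. They showed that
these too are characterized by the signs of the entries of $A$.

Now let $\dot x=f(x)$ be a $C^1$ system with Jacobian $J$, evolving on a convex
set $\Omega\subseteq\R^n$. The difference $z$ between the solutions that start at
$a,b\in\Omega$ solves the variational system
\begin{equation}\label{eq:var}
\dot z=M(t)z,\qquad M(t):=\int_0^1J\big(rx(t,a)+(1-r)x(t,b)\big)\,dr .
\end{equation}
The nonlinear system is \emph{$k$-cooperative} if \eqref{eq:var} is $k$-positive
for all $a,b\in\Omega$, for as long as the solutions exist. Strongly
$2$-cooperative systems have a Poincar\'e-Bendixson property~\cite{kpos}, as do
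the monotone cyclic feedback systems of Mallet-Paret and Smith~\cite{mps}.

A sign pattern shared by all the matrices $J(x)$ is inherited by $M(t)$. However,
the pattern depends on how the state-variables are ordered and oriented. This
leads to the following question.

\begin{Problem}\label{prob}
Which sign patterns become $k$-positive after permuting the state-variables, or
after permuting them and negating some of them?
\end{Problem}

Smith~\cite{smith} treated the case $k=1$. For $n\ge4$ and $2\le k\le n-2$,
Problem~\ref{prob} is the subject of Ref.~\cite{wm}, whose main result is a graph
test given in four propositions. The proofs there go through eight cases and an
iterative procedure that moves negative edges along the graph until they cancel.
They rely on the sign criterion of~\cite{kpos}. That criterion is in turn derived
from a characterization of sign-regular matrices~\cite{cyc} and from the
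differential equation for compound matrices. We know of no other proof of the test.

Here we replace the case analysis by one labeling, read off a longest path, and
the iteration by the formula~\eqref{eq:s}. The classification then takes three
short paragraphs. We also prove the sign criterion directly, so that no part of
the work is left to a citation.

The test needs two corrections. Prop.~2 in~\cite{wm} fails when its two negative
edges join different pairs of vertices. Props.~3 and~4 there fail for paths with
an odd number of negative pairs. Thms.~\ref{thm:perm} and~\ref{thm:sign} below
give the right answer in these situations and agree with~\cite{wm} in all the
others, under the conventions of Section~\ref{sec:pre}. Our comparisons refer to
the version of~\cite{wm} dated March 20, 2020; later versions may differ.

The ideas we use are classical. Labeling the vertices consecutively along the
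graph is also the approach of~\cite{wm}, and the longest-path argument is textbook
graph theory. Negating variables is known as switching in the theory of signed
graphs, where it is standard that the sign of a cycle is invariant and that a
spanning tree can be made positive~\cite{harary,zas}. Formula~\eqref{eq:s} is the
case of a path, and is the usual normalization of cyclic feedback
systems~\cite{mps,mpsell}. Our proof of the sign criterion combines two known
devices: building matrices from elementary factors, as Whitney~\cite{whitney} and
Loewner~\cite{loewner} did for totally positive matrices, and the parity argument
behind the integer-valued Lyapunov function of~\cite{mps}.

Section~\ref{sec:pre} sets up the notation. Section~\ref{sec:main} contains the
test and its proof, and Section~\ref{sec:lv} applies it to Lotka-Volterra systems.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge4$ and $[i,j]:=\{i,\dots,j\}$. A prime denotes the transpose, and
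$E_{ij}$ is the matrix with a one in position $(i,j)$ and zeros elsewhere. We write
$\Perm$ for the $n\times n$ permutation matrices, and $\Sig$ for the signature
matrices $\diag(s_1,\dots,s_n)$, $s_i=\pm1$.

\subsection{$k$-positive systems}

Let $s^-(x)$ count the sign variations among the non-zero entries of $x\in\R^n$,
with $s^-(0):=0$, and let $P^k_-:=\{x\in\R^n \mid s^-(x)\le k-1\}$. Consider
\begin{equation}\label{eq:ltv}
\dot x(t)=A(t)x(t),\qquad t\in(t_0,t_1),
\end{equation}
with $A(\cdot)$ measurable and locally essentially bounded, and with transition
matrix $\Phi(t,\tau)$. This system is \emph{$k$-positive} if
$\Phi(t,\tau)P^k_-\subseteq P^k_-$ whenever $t_0<\tau<t<t_1$.

\begin{Definition}
For $\sigma=\pm1$, let $\M_\sigma$ be the set of $A\in\R^{n\times n}$ such that
\[
a_{ij}\ge0\ \text{ if } |i-j|=1,\qquad
\sigma a_{1n},\ \sigma a_{n1}\ge0,\qquad
a_{ij}=0\ \text{ if } 1<|i-j|<n-1 .
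\]
\end{Definition}

\begin{Theorem}[Sign criterion~\cite{kpos}]\label{thm:crit}
Let $n\ge4$, $k\in[2,n-2]$ and $\sigma:=(-1)^{k-1}$. Then \eqref{eq:ltv} is
$k$-positive iff $A(t)\in\M_\sigma$ for almost all $t$.
\end{Theorem}

We prove this in Section~\ref{ssec:crit}, independently of the other results.

A \emph{symbolic matrix} is an array $\bar A\in\{*,+,-,0\}^{n\times n}$. A real
matrix \emph{has pattern} $\bar A$ if its entries are, correspondingly, arbitrary,
non-negative, non-positive, or zero. We call $\bar A$ \emph{odd-positive}
[\emph{even-positive}] if every matrix with pattern $\bar A$ lies in $\M_{1}$
[$\M_{-1}$]. By Thm.~\ref{thm:crit}, for any odd [even] $k\in[2,n-2]$ this says
exactly that all the systems~\eqref{eq:ltv} with pattern $\bar A$ are $k$-positive.
When $n=4$ there is no odd $k$ in this range. Statements on odd-positivity,
including Prop.~1 in~\cite{wm}, must then be read as statements about $\M_1$.

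\subsection{Influence graphs}

We need only the undirected form of the influence graph of $\bar A$. This is the
graph $G$ on $[1,n]$ in which $i\ne j$ are adjacent if $\bar a_{ij}\ne0$ or
$\bar a_{ji}\ne0$. As in~\cite{wm}, we assume that $G$ is connected (see
Remark~\ref{rem:disc} for the general case), and we consider two properties.
\begin{enumerate}[(a)]
\item \emph{Degree constraint:} every vertex has at most two neighbors.
\item \emph{Sign-symmetry:} for $i\ne j$, the symbols $\bar a_{ij},\bar a_{ji}$
both lie in $\{+,0\}$ or both lie in $\{-,0\}$.
\end{enumerate}
Property (b) excludes off-diagonal $*$ entries, which is implicit in~\cite{wm}.
Under (b), every edge of $G$ has a sign $\pm1$. Let $\zeta$ be the number of
negative edges of $G$.

Passing to $P\bar AP'$, with $P\in\Perm$, relabels the vertices. Passing to
$S\bar AS$, with $S\in\Sig$, multiplies the sign of each edge $\{i,j\}$ by $s_is_j$.
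Neither operation affects (a) or (b). They may be applied in either order, since
$SP=P(P'SP)$ and $P'SP\in\Sig$.

\section{Main Results}\label{sec:main}

Let $C_\sigma$ be the cycle $1,2,\dots,n,1$ in which the edge $\{n,1\}$ has sign
$\sigma$ and all the other edges are positive. The definition of $\M_\sigma$ says
that
\begin{equation}\label{eq:sub}
\bar A\text{ is odd-positive [even-positive]}
\iff \text{(b) holds and } G\subseteq C_{1}\ \ [G\subseteq C_{-1}],
\end{equation}
where the inclusion respects signs. Hence (a) and (b) are necessary in both
theorems below, and we assume them in the proofs.

Take a longest path in $G$. Its inner vertices already have two neighbors on it,
so by (a) they meet no other edge. Its ends have no neighbors outside it, by
maximality. Since $G$ is connected, the path contains every vertex, and any
further edge must join its two ends. Labeling the vertices in order along the
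path, we find that
\begin{equation}\label{eq:lab}
G\text{ is the path } 1,2,\dots,n\quad\text{or the cycle } 1,2,\dots,n,1 .
\end{equation}

\subsection{$k$-positivity up to permutations}

\begin{Theorem}\label{thm:perm}
Let $\bar A$ be an $n\times n$ symbolic matrix, with $n\ge4$ and $G$ connected.
\begin{enumerate}[1)]
\item $P\bar AP'$ is odd-positive for some $P\in\Perm$ iff (a) and (b) hold and
$\zeta=0$.
\item $P\bar AP'$ is even-positive for some $P\in\Perm$ iff (a) and (b) hold and
either $\zeta=1$, or $\zeta=0$ and $G$ is a path.
\end{enumerate}
In particular, $\bar A$ can be permuted into an even-positive matrix, but not into
an odd-positive one, iff (a) and (b) hold and $\zeta=1$.
\end{Theorem}

Part 1) is Prop.~1 in~\cite{wm}. The last assertion is Prop.~2 there, except that
$\zeta=1$ replaces the requirement of one or two off-diagonal $-$ entries. The two
conditions differ exactly when there are two such entries and they lie on
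different edges of $G$.

\begin{Example}
Let $n=5$, $\bar a_{21}=\bar a_{32}=-$ and $\bar a_{43}=\bar a_{54}=\bar a_{15}=+$,
with all the other off-diagonal entries zero. This meets the graph conditions of
Prop.~2 in~\cite{wm}. Yet $G$ has two negative edges and $C_{-1}$ has one, so no
permutation makes $\bar A$ even-positive.
\end{Example}

\begin{proof}[Proof of Thm.~\ref{thm:perm}]
We use~\eqref{eq:sub}. The conditions are necessary because $C_1$ has no negative
edge, while $C_{-1}$ has exactly one, whose removal leaves a path. Conversely,
label $G$ as in~\eqref{eq:lab}. If $\zeta=0$ then $G\subseteq C_1$, and also
$G\subseteq C_{-1}$ if $G$ is a path. If $\zeta=1$, shift the labels cyclically so
that the negative edge becomes $\{n,1\}$. Then $G\subseteq C_{-1}$.
\end{proof}

\begin{Remark}
The permutations are easy to count. By~\eqref{eq:lab}, $G$ lies in exactly one
$n$-cycle on its vertices. So, ignoring signs, exactly $2n$ labelings place it in
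$C_\sigma$. If $\zeta=0$, all of them give an odd-positive matrix. If $\zeta=1$,
exactly two send the negative edge to $\{n,1\}$ and thus give an even-positive
matrix. This is Fact~1 in~\cite{wm}, with the same correction.
\end{Remark}

\subsection{$k$-positivity up to permutations and sign-transformations}

In the terminology of~\cite{wm}, $\bar A$ is \emph{structurally odd-even-positive}
if the matrices $PS\bar ASP'$, with $P\in\Perm$ and $S\in\Sig$, include both an
odd-positive and an even-positive one. It is \emph{structurally odd-positive}
[\emph{structurally even-positive}] if only the first [second] kind occurs.

\begin{Theorem}\label{thm:sign}
Let $\bar A$ be an $n\times n$ symbolic matrix, with $n\ge4$ and $G$ connected.
Then $\bar A$ belongs to one of these three classes iff (a) and (b) hold. In that
case it is
\begin{enumerate}[1)]
\item structurally odd-even-positive iff $G$ is a path;
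\item structurally odd-positive iff $G$ is a cycle and $\zeta$ is even;
\item structurally even-positive iff $G$ is a cycle and $\zeta$ is odd.
\end{enumerate}
\end{Theorem}

Thus, for $k\in[2,n-2]$, some $PS\bar ASP'$ is $k$-positive iff (a) and (b) hold
and either $G$ is a path or $\zeta+k$ is odd.

Under (a) and (b), Props.~3 and~4 in~\cite{wm} place $\bar A$ in one of the first
two classes when $\zeta$ is even, and in the third when $\zeta$ is odd. This
agrees with Thm.~\ref{thm:sign} unless $G$ is a path and $\zeta$ is odd. The
discrepancy arises because negating an end of a path changes the parity of $\zeta$.

\begin{Example}
Let $n=5$, $\bar a_{21}=-$ and $\bar a_{32}=\bar a_{43}=\bar a_{54}=+$, with all
the other off-diagonal entries zero. Here $\zeta=1$, so by Props.~3 and~4
in~\cite{wm} no $PS\bar ASP'$ should be odd-positive. But negating $x_1$ gives a
matrix that is both odd-positive and even-positive.
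\end{Example}

\begin{proof}[Proof of Thm.~\ref{thm:sign}]
Label $G$ as in~\eqref{eq:lab}, let $\delta_i$ be the sign of the edge $\{i,i+1\}$,
and apply the signature matrix with entries
\begin{equation}\label{eq:s}
s_1:=1,\qquad s_i:=\delta_1\delta_2\cdots\delta_{i-1},\quad i\in[2,n].
\end{equation}
The edge $\{i,i+1\}$ acquires the sign $s_is_{i+1}\delta_i=1$. If $G$ is a path, it
now lies in both $C_1$ and $C_{-1}$. If $G$ is a cycle, the product $(-1)^\zeta$ of
its edge signs is unchanged by every permutation and every signature matrix, since
each $s_i$ enters it twice. So~\eqref{eq:s} turns $G$ into $C_\sigma$ with
$\sigma=(-1)^\zeta$. No transformation places it in $C_{-\sigma}$, whose only cycle
has product $-\sigma$. The theorem now follows from~\eqref{eq:sub}.
\end{proof}

\begin{Remark}\label{rem:disc}
A disconnected $G$ can be placed in $C_\sigma$ only if all its components are paths
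or single vertices. For such graphs both theorems hold with $G$ counted as a path.
Necessity is proved as before. For sufficiency, first join the components end to
end by positive edges.
\end{Remark}

\subsection{A direct proof of the sign criterion}\label{ssec:crit}

Call a set $L$ of $k+1$ indices a \emph{witness} for $x\in\R^n$ if the entries
$x_\ell$, $\ell\in L$, are non-zero and alternate in sign as $\ell$ increases. Then
$x\notin P^k_-$ iff $x$ has a witness. A witness survives small perturbations
of $x$, so $P^k_-$ is closed.

\begin{proof}[Proof of Thm.~\ref{thm:crit}]
\emph{Necessity.} Suppose that \eqref{eq:ltv} is $k$-positive. Almost every $t$ is
a Lebesgue point of $A(\cdot)$, and then $\Phi(t+h,t)=I+hA(t)+o(h)$ as $h\to0^+$.
Fix such a $t$, write $A:=A(t)$, and pick $i\ne j$. Let $L$ be any set of $k+1$
indices containing $i$ and $j$, and let $m$ be the number of its elements strictly
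between $i$ and $j$. We claim that
\begin{equation}\label{eq:m}
(-1)^m a_{ij}\ge0 .
\end{equation}
Let $v$ have alternating entries $\pm1$ on $L$ and zeros elsewhere, with $v_i=-1$
and hence $v_j=(-1)^m$. Put $x_i:=0$, $x_j:=v_j$, and $x_\ell:=\varepsilon v_\ell$
for $\ell\ne i,j$. Then $x\in P^k_-$, as it has at most $k$ non-zero entries.
If~\eqref{eq:m} fails, we can fix $\varepsilon>0$ so small that $(Ax)_i<0$. For
small $h>0$ the vector $\Phi(t+h,t)x$ then has the same signs as $v$ on $L$. So it
has a witness, and this contradiction proves~\eqref{eq:m}.

If $|i-j|=1$ then $m=0$, so $a_{ij}\ge0$. If $\{i,j\}=\{1,n\}$ then $m=k-1$, so
$\sigma a_{ij}\ge0$. Otherwise there are an index $p$ strictly between $i$ and $j$
and an index $q$ outside the interval that they span. Since $0\le k-2\le n-4$, we
can fix $k-2$ indices different from $i,j,p,q$. Form $L$ by adding to them either
$i,j,p$ or $i,j,q$. The two values of $m$ differ by one, so \eqref{eq:m} gives
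$a_{ij}=0$. Thus $A\in\M_\sigma$.

\emph{Sufficiency.} We first show that
\begin{equation}\label{eq:el}
(I+cE_{ij})P^k_-\subseteq P^k_-\qquad\text{if } cE_{ij}\in\M_\sigma
\text{ and } |c|<1 .
\end{equation}
Suppose that $y:=(I+cE_{ij})x$ has a witness $L$. We must find one for $x$. The two
vectors differ only in entry $i$, so $L$ itself works if $i\notin L$ or $x_iy_i>0$.
This covers the case $i=j$. Otherwise $i\in L$, $x_j=y_j$, and
$cx_jy_i=y_i^2-x_iy_i>0$. In particular $c\ne0$, which leaves two possibilities.
\begin{itemize}
\item If $|i-j|=1$ then $x_j$ has the sign of $y_i$. So $j\notin L$, and replacing
$i$ by $j$ in $L$ gives a witness for~$x$.
\item If $\{i,j\}=\{1,n\}$ then $x_j$ has the sign of $(-1)^{k-1}y_i$. Here $i$ is
one end of $L$, and the entry of $y$ at the other end has the sign of $(-1)^ky_i$,
opposite to that of $x_j$. So again $j\notin L$, and replacing $i$ by $j$ gives a
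witness for $x$.
\end{itemize}
This proves~\eqref{eq:el}.

Now let $A(\cdot)\in\M_\sigma$ almost everywhere, and fix $t_0<\tau<t<t_1$. Divide
the time from $\tau$ to $t$ into $N$ steps of length $h=(t-\tau)/N$. Let $\Phi_r$ be
the transition matrix of step $r$, and let $B_r$ be the integral of $A(\cdot)$ over
that step. Then $B_r\in\M_\sigma$ and $B_r=O(h)$. For large $N$, \eqref{eq:el} shows
that
\[
F_r:=\prod_{i,j}\big(I+(B_r)_{ij}E_{ij}\big),
\]
with the factors in any fixed order, maps $P^k_-$ into itself. Both $F_r$ and
$\Phi_r$ equal $I+B_r+O(h^2)$, uniformly in $r$, so their operator norms are at most
$1+Kh$ for some constant $K$. Replacing one factor at a time yields
\[
\|F_N\cdots F_1-\Phi_N\cdots\Phi_1\|\le N(1+Kh)^{N-1}O(h^2)=O(h).
\]
Hence $F_N\cdots F_1\to\Phi(t,\tau)$ as $N\to\infty$. Since $P^k_-$ is closed,
$\Phi(t,\tau)$ maps it into itself.
\end{proof}

\section{An application}\label{sec:lv}

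Consider the Lotka-Volterra equations
\begin{equation}\label{eq:lv}
\dot x_i=x_i\Big(r_i+\sum_{j=1}^na_{ij}x_j\Big),\qquad i\in[1,n],
\end{equation}
on the non-negative orthant. Let $\bar A$ record the signs of the real numbers
$a_{ij}$, and define $G$ and $\zeta$ accordingly.

\begin{Proposition}
Let $n\ge4$ and $k\in[2,n-2]$, and suppose that $G$ is connected. Some change of
variables $y=PSx$, with $P\in\Perm$ and $S\in\Sig$, makes \eqref{eq:lv}
$k$-cooperative iff
\begin{enumerate}[1)]
\item for every $i$, at most two indices $j\ne i$ satisfy $(a_{ij},a_{ji})\ne(0,0)$;
\item $a_{ij}a_{ji}\ge0$ for all $i\ne j$; and
\item $G$ is a path or $\zeta+k$ is odd.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $\sigma:=(-1)^{k-1}$. By Thm.~\ref{thm:crit} and continuity, the $y$-system is
$k$-cooperative iff $PSM(t)SP'\in\M_\sigma$ for all $a,b$ and all $t\ge0$ at which
$M(t)$ is defined. For $i\ne j$ we have $J_{ij}(x)=a_{ij}x_i$. So, off the diagonal,
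$M(t)$ always has pattern $\bar A$, and its entries equal $a_{ij}$ when $t=0$ and
$a=b=(1,\dots,1)'$. The condition therefore holds iff $PS\bar ASP'$ is $k$-positive.
Now apply Thm.~\ref{thm:sign}.
\end{proof}

For $n\ge5$, conditions 1) and 2) thus give $k$-cooperativity, after a change of
variables, for at least one $k\in\{2,3\}$. Prop.~5 in~\cite{wm} bounds only the
number of non-zero off-diagonal entries in each row. This is not enough: if the
only such entries are $a_{21},\dots,a_{n1}$, then $G$ is a star and 1) fails.

\section{Conclusion}

For $n\ge4$ and $k\in[2,n-2]$, a sign pattern is $k$-positive exactly when it is
sign-symmetric and its graph lies in one particular signed $n$-cycle. For a
connected graph, deciding this up to a permutation only requires following a
longest path and counting the negative edges. When negations are allowed, a path
fits both parities of $k$. A cycle fits exactly one, determined by the product of
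its signs, and \eqref{eq:s} gives the transformation.

The values $k=1$ and $k=n-1$ have different sign criteria~\cite{kpos}. They lie
outside the scope of both~\cite{wm} and this note.

\end{document}
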